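# Comparing and Learning Languages Across the Fold Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Folding a string lists its letters from the outside in: first, last, second, next to last, and so on. Level $k$ of Sakoda's hierarchy consists of the languages which become regular after $k$ folds. Each level can be taught in polynomial time to a learner built for that level. We ask whether one learner can handle all levels, and so how long a string is needed to tell apart languages from different levels.

**Theorem 1:** If two $s$-state automata, $d$ levels apart, define different languages, then the languages differ on a string of length polynomial in $s$ and $\log d$. Equivalence for the whole hierarchy is decidable in polynomial time, even with levels written in binary.

**Theorem 2:** Under repeated folding, a regular language either returns to itself or needs exponentially many states. It returns exactly when it is commutative up to a congruence on positions.

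**Theorem 3:** One polynomial-time learner identifies every language in the hierarchy from a sample of size polynomial in the level and the number of states.

**Theorem 4:** In contrast, inclusion is complete for exponential space when levels are written in unary, and for doubly exponential space when they are written in binary.

## Introduction

Sakoda [14, §1.2.5] obtained a strict hierarchy of language families by repeatedly unfolding the regular languages. Level 1 consists of the even linear languages of Amar and Putzolu [1], and level 2 already contains languages which are not context-free. He showed that each level can be conveyed efficiently, by folding the data and calling a learner for regular languages. Takada [15] and Fernau and Sempere [5] later treated related families by similar reductions. In these reductions the level, or the rearrangement of the input, is fixed in advance.

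Suppose the learner is not told the level. Samples which force a learner to two different languages must contradict each other [14, Lemma 1.1.5.2.2]. An efficient learner can therefore exist only if distinct languages in the hierarchy always differ on a short string.

The known methods do not suggest this. The fold, called *twist* by Jantzen and Petersen, preserves regularity [9, 11, 14], but $d$ applications of that construction give a nondeterministic automaton with $s^{O(2^d)}$ states. Fortune, Hopcroft and Schmidt [6] can compare two reading orders at any one input length in polynomial time, but this does not say which lengths to examine. We show that polynomially many lengths suffice.

| Levels written in | Equivalence | Inclusion |
|---|---|---|
| unary | polynomial time | EXPSPACE-complete |
| binary | polynomial time | 2-EXPSPACE-complete |

Section 1 fixes notation and Section 2 states the results. Section 3 proves Theorem 1, and Sections 4 to 6 prove the other three.

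## 1. Preliminary Notation

An *automaton* $A$ is a complete deterministic finite automaton over an alphabet $\Sigma$. It has $\|A\|$ states and accepts the language $T(A)$. Its *verdict* on a string is acceptance or rejection. The positions of a string of length $n$ are $0,\dots,n-1$.

A *loop* of $A$ in a string is a nonempty interval of positions before and after which $A$ is in the same state. We often use the fact that any interval of $\|A\|p$ positions contains a loop of length $pt$ with $1\le t\le\|A\|$.

### 1.1. Definition

The *fold* of $x=x_0\cdots x_{n-1}$ is $\varphi(x)=x_0x_{n-1}x_1x_{n-2}\cdots$, a string of the same length. For $k\ge0$,
$$T_k(A)=\{x\mid \varphi^k(x)\in T(A)\}.$$
When the length $n$ is understood, $\langle i\rangle$ denotes the distance from the integer $i$ to the nearest multiple of $2n-1$. This is always a position.

### 1.2. Fold Lemma

Let $m=2^d$.

(i) $\varphi^d$ moves the letter in position $i$ to position $\langle mi\rangle$, called the *image* of $i$.

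(ii) Deleting an interval of $me$ positions from $\varphi^d(x)$ leaves $\varphi^d(x')$, where $x'$ arises from $x$ by $m$ successive deletions of intervals of $e$ positions. The positions deleted from $\varphi^d(x)$ are the images of those deleted from $x$.

**Proof.** One fold sends $i$ to $2i$ or to $2n-1-2i$, whichever is a position. This gives (i), which is a classical description of the permutation (cf. [3]).

To unfold a string, list its even positions and then its odd positions in reverse. An interval of length $2e$ contains $e$ consecutive positions of each kind, and deleting it changes the parity of no other position. This gives (ii) for $d=1$, and induction gives the rest. Q.E.D.

### 1.3. Definition

Let $g$ be odd. Positions $i,i'$ are in the same *$g$-class* if $i\equiv\pm i'\pmod g$. A *$g$-background* is a map $\beta:\mathbb Z\to\Sigma$ with $\beta(i+g)=\beta(i)=\beta(-i)$. A string *follows* $\beta$ on a set of positions if it has the letter $\beta(i)$ at each position $i$ of the set.

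If $g$ divides $2n-1$, the image of a $g$-class $C$ is a $g$-class, written $mC$. Where $x$ follows $\beta$, the string $\varphi^d(x)$ follows, on the image positions, the background $\beta'$ defined by $\beta'(mi)=\beta(i)$.

## 2. Summary of Results

**Theorem 1.** There is an absolute constant $c$ with the following property. Let $s\ge10$ be an upper bound for $\|A\|$, $\|B\|$ and $|\Sigma|$, and let $j\le k$. If $T_j(A)\ne T_k(B)$, then some string of length at most
$$\bigl(s+\log_2(k-j+1)\bigr)^c$$
lies in exactly one of them. Given $A$, $B$, and $j,k$ in binary, one can in polynomial time find such a string or report that the languages are equal.

The logarithmic term is necessary. For $d=\operatorname{lcm}(1,\dots,2n)$ we have $\log d=O(n)$, and $\varphi^d$ fixes every string of length at most $n$. If $A$ accepts the binary strings ending in 1, then $T_0(A)$ and $T_d(A)$ are different but agree up to length $n$.

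### 2.1. Definition

A language $L$ is *nearly commutative* if there is a $Q\ge1$ such that, for every $n\ge Q$, membership of a string of length $n$ is unaffected by permuting its nonzero positions within their $\gcd(2n-1,Q)$-classes.

**Theorem 2.** Let $L$ be regular.

(a) If $L$ is nearly commutative, then $\varphi^d(L)=L$ for some $d\ge1$.

(b) Otherwise, for all sufficiently large $d$, every automaton for $\varphi^d(L)$ has at least $2^{d/72}$ states.

The classes cannot be omitted from the definition, since the fold fixes every string in $(100)^*10$.

### 2.2. Definition

A *sample* from $L$ is a finite set of strings, each labelled with its membership in $L$. A *learner* maps samples to pairs $(j,D)$, where $D$ is an automaton. The *least description* of $L$ is the pair with $T_j(D)=L$ which minimizes $j+\|D\|$, ties going to the smaller $j$.

**Theorem 3.** Fix $\Sigma$. There are a polynomial-time learner and a teacher such that the teacher, given $(k,A)$, computes a sample $X_0$ from $T_k(A)$ in time polynomial in $k+\|A\|$. On every sample from $T_k(A)$ containing $X_0$, the learner outputs the least description of $T_k(A)$.

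Thus the whole hierarchy is identifiable from polynomial time and data in the sense of [10], with levels counted in unary. In Sakoda's terms, $X_0$ is a primer, and a teacher which volunteers it in its first answer conveys the language stably in polynomial time.

**Theorem 4.** Over a suitable fixed alphabet, deciding whether $T_j(A)\subseteq T_k(B)$ is EXPSPACE-complete for unary $j,k$, and 2-EXPSPACE-complete for binary $j,k$.

## 3. Short Distinguishing Strings

By folding $j$ times, we reduce Theorem 1 to a comparison of $T(A)$ with $T_d(B)$, where $d=k-j$. Put
$$m=2^d,\qquad K=s^6,\qquad H=K^{12}.$$
Say that $A$ and $B$ *agree on $x$* if the verdict of $A$ on $x$ equals that of $B$ on $\varphi^d(x)$. They *agree at $n$* if they agree on all strings of length $n$.

When $m\le H$, pumping suffices (3.1). When $m>H$, we find short lengths at which the two reading orders are unrelated (3.2). Agreement at these lengths forces both automata to disregard most of the order of their input (3.3). This in turn forces agreement at every length (3.4).

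### 3.1. A Small Number of Folds

The first lemma is the method of Fortune, Hopcroft and Schmidt [6].

**Hybrid Lemma.** Fix $n$. For each $i\le n$ and each state $e$ which $A$ reaches on some string of length $i$, choose one such string $u(i,e)$. If $A$ and $B$ disagree at $n$, then either

(a) they disagree on some $u(n,e)$; or

(b) there are strings $u=u(i,e)a$, with $a\in\Sigma$, and $u'=u(i+1,e')$ leading $A$ to the same state, and a string $v$ of length $n-i-1$, such that $B$ gives different verdicts on $\varphi^d(uv)$ and $\varphi^d(u'v)$.

In case (b), they disagree on $uv$ or on $u'v$.

**Proof.** Take a string on which they disagree. For $i=0,\dots,n$, replace its prefix of length $i$ by the chosen string leading to the same state. The verdict of $A$ never changes. If that of $B$ never changes we have (a), and otherwise (b). Q.E.D.

Hence a disagreement at $n$ can be found in time polynomial in $n$, $s$ and $\log(d+2)$. The permutation is computed by repeated squaring modulo $2n-1$. For each of the polynomially many pairs $u,u'$, the search for $v$ is a reachability problem on triples consisting of a position and two states of $B$.

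**Pumping Lemma.** If $A$ and $B$ disagree at some length, they disagree at a length at most $4s^6m$.

**Proof.** For $i\ge s$ we may choose $u(i,e)=u_1y^tu_2$, where $y$ is a loop, $|u_1y|\le s$ and $|u_2|\le s^2$. To do so, take the first loop $y$ of any suitable string. While at least $s|y|$ letters follow the copies of $y$, delete from them a loop of length divisible by $|y|$, and restore the length with more copies of $y$.

Let $n$ be the least length of disagreement, and apply the Hybrid Lemma. In case (a), put $u=u'=u(n,e)$ and let $v$ be empty. Mark the first $s$ and the last $s^2+1$ positions of $u$, or all of them if $u$ is short. On the unmarked positions, both $u$ and $u'$ are repeating a loop. Let $p\le s^2$ be a common multiple of these loop lengths, taking $p=1$ if all of $u$ is marked.

Suppose $n>4s^6m$. Then some interval of $s^2pm$ positions contains no image of a marked position. It contains a loop of $B$ common to $\varphi^d(uv)$ and $\varphi^d(u'v)$, of length $mpt'$ for some $t'$. Delete this loop from both strings. The verdicts of $B$ are unchanged.

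By the Fold Lemma, $uv$ and $u'v$ undergo deletions of unmarked intervals of length $pt'$. Each lies inside $v$ or inside the periodic parts of $u$ and $u'$. So the states of $A$ after $u$ and $u'$ are unchanged. In either case we obtain a shorter disagreement, a contradiction. Q.E.D.

### 3.2. Good Lengths

From here to the end of Section 3, assume $m>H$.

**Definition.** A *relation modulo $\ell$* is a pair of integers $(a,b)\ne(0,0)$ with $|a|,|b|\le H$ and $ma\equiv b\pmod\ell$. For $g\le K^2$, a length $n$ is *$g$-good* if $2n-1=g\ell$, every prime factor of $\ell$ exceeds $H$, and there is no relation modulo $\ell$.

Note that then $\ell>H$ and $n>H/2$. We use three results on primes.

* **Linnik [12].** Every reduced residue class modulo $q$ contains a prime at most $(2q)^{O(1)}$.
* **Fouvry [7].** For some $c_0>0$ and all large $X$, at least $c_0X/\log X$ primes $\ell\le X$ are such that $\ell-1$ has a prime factor exceeding $\ell^{2/3}$.
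* **Weiss [17]** (see [16, Theorem 1.1]). Fix a number field $F$. Let $E\supseteq F$ be a finite Galois extension of $\mathbb Q$ which is abelian over $F$, and let $f$ be the largest norm of the conductor of a character of $\mathrm{Gal}(E/F)$. For each $\sigma\in\mathrm{Gal}(E/F)$, some rational prime at most $(2f)^{O(1)}$ is unramified in $E$ and has the conjugacy class of $\sigma$ as its Frobenius class.

**Good Length Lemma.** There is an $N_0\le(H+\log_2d)^{O(1)}$ such that, for every $P\le K^2$ and every integer $n_0$, some $n\le N_0$ with $n\equiv n_0\pmod P$ is $g$-good, where $g=\gcd(2n_0-1,P)$.

**Proof.** Take a prime $\ell_1$ with $2H^2<\ell_1\le4H^2$. If there is no relation modulo $\ell_1$, put $\ell_2=1$.

Otherwise let $(a,b)$ be one. Both entries are nonzero. Any other relation $(a',b')$ has $\ell_1\mid ab'-a'b$, and so has the same ratio. Put $\rho=ma/b$, so that $|\rho|>1$. We find a prime $\ell_2>H$ with $\rho\not\equiv1\pmod{\ell_2}$. There will then be no relation modulo $\ell_1\ell_2$.

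*Case 1: $\rho=\pm2^D$.* Here $1\le D\le2d$. Let $X=C(H+\log_2d)^4$, with $C$ a large constant. Consider Fouvry's primes $\ell\le X$, writing $r$ for the large prime factor of $\ell-1$. Discard

1. those at most $X^{3/4}$;
2. those dividing $2^e-1$ for some $1\le e\le X^{1/3}$, of which there are at most $X^{2/3}$;
3. those of the rest for which $r\mid2D$. Since $r>X^{1/2}$, there are at most $X^{1/2}\log_2(4d)$ of these.

At most $3X^{3/4}$ primes are discarded, so some prime $\ell_2>H$ remains. The order of 2 modulo $\ell_2$ exceeds $X^{1/3}>(\ell_2-1)/r$, so it is divisible by $r$. It therefore does not divide $2D$, and $\rho^2\not\equiv1$.

*Case 2: some odd prime occurs in $\rho$.* Its exponent is at most $H$ in absolute value. Hence $\rho=\rho_0^{3^v}$, where $3^v\le H$ and $\rho_0$ is rational but not a cube. Write $\rho_0$ as a rational cube times a cube-free integer $\tau>1$. The prime factors of $\tau$ divide $2ab$, so $\tau\le4H^4$.

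Let $3^w$ be the least power of 3 exceeding $H$, and put $F=\mathbb Q(\zeta_3)$ and $E=\mathbb Q(\zeta_{3^w},\tau^{1/3})$. Since $\mathbb Q(\tau^{1/3})$ is not normal, it lies in no cyclotomic field. So some $\sigma\in\mathrm{Gal}(E/F)$ fixes $\zeta_{3^w}$ and moves $\tau^{1/3}$. The extension $E/F$ is abelian, with conductor dividing $3^{w+2}\tau$.

Weiss's theorem gives a prime $\ell_2\le H^{O(1)}$ with $\ell_2\equiv1\pmod{3^w}$, modulo which $\tau$ is not a cube. Then $\ell_2>H$, and the order of $\rho_0$ modulo $\ell_2$ is divisible by $3^w$. As $w>v$, we get $\rho\not\equiv1$.

Finally, $(2n_0-1)/g$ is prime to $2P/g$. By Linnik's theorem there is a prime $\ell_3\le H^{O(1)}$ with
$$\ell_3\equiv1\pmod{\ell_1},\qquad \ell_1\ell_2\ell_3\equiv(2n_0-1)/g\pmod{2P/g}.$$
Define $n$ by $2n-1=g\ell_1\ell_2\ell_3$. Q.E.D.

At a good length, long arithmetic progressions in the two reading orders meet whenever their classes allow it.

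**Meeting Lemma.** Let $n$ be $g$-good. Let $I,J$ be intervals of at least $n/K^5$ positions each, let $p,q\le K^2$ be positive multiples of $g$, and suppose $j_0\equiv\pm mi_0\pmod g$. Then some $i\in I$ with $i\equiv i_0\pmod p$ has its image in $J$ and congruent to $j_0$ modulo $q$.

**Proof.** Write $2n-1=g\ell$, and choose $\varepsilon=\pm1$ with $mi_0\equiv\varepsilon j_0\pmod g$. We must solve
$$m(i_0+pt)\equiv\varepsilon(j_0+qt')\pmod{g\ell}$$
with $i_0+pt\in I$ and $j_0+qt'\in J$. The congruence always holds modulo $g$, which is prime to $\ell$. Since $q$ is invertible modulo $\ell$, the solutions form a coset of the lattice
$$\Lambda=\{(t,t')\mid mpt\equiv\varepsilon qt'\pmod\ell\},$$
which has determinant $\ell$.

There is no relation modulo $\ell$, so each nonzero vector of $\Lambda$ has maximum norm greater than $K^{10}$. By Minkowski's second theorem, $\Lambda$ contains two independent vectors of norm at most $\ell/K^{10}$. Every coset therefore meets every axis-parallel square of side $2\ell/K^{10}$. The admissible $(t,t')$ fill a rectangle with sides at least $(n/K^5-1)/K^2$, which is larger. Q.E.D.

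At a good length, $\varphi^{-d}$ is also given by a multiplier, namely the inverse of $m$ modulo $2n-1$, and this multiplier has no relations either. The Meeting Lemma and the next proof use nothing else about $m$. They therefore apply with $A$ and $B$ interchanged.

### 3.3. The Exchange Theorem

**Exchange Theorem.** Suppose $A$ and $B$ agree at all lengths up to $N_0$. Let two strings of any length $n$ differ by an exchange of the letters in nonzero positions $i,i'$. Suppose some interval of $p\le K$ positions, avoiding $0$, $i$ and $i'$, is a loop of $A$ in both strings. If $i,i'$ are in the same $\gcd(2n-1,p)$-class, then $A$ gives the two strings the same verdict. The same holds for $B$.

We suppose the verdicts differ and derive a contradiction. Fix $g=\gcd(2n-1,p)$, and let $a,b$ be the exchanged letters.

Add two new letters $*$ and $\dagger$, called *marks*. Let $A_2$ run two copies of $A$, the first reading $*,\dagger$ as $a,b$ and the second reading them as $b,a$. It accepts when the two verdicts differ. Define $B_2$ likewise. These automata have at most $s^2$ states and agree at all lengths up to $N_0$.

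A *witness* is a string accepted by $A_2$ which contains each mark exactly once, in nonzero positions of the same $g$-class. A loop of $A_2$ is *clean* if it avoids the marks and position 0. By assumption there is a witness with a clean loop of length $p$. We first make it periodic, then make it follow a background almost everywhere, and finally show that no such witness exists.

**Normalizing Lemma.** Let $uyv$ be a witness of length $n$, where $y$ is a clean loop of length $P\le K^2$ and $\gcd(2n-1,P)=g$. Then there is a witness $u'y^tv'$ of $g$-good length at most $N_0$, with $u'$ nonempty, $|u'v'|\le K^3$ and $|u'|\equiv|u|\pmod g$.

**Proof.** Position 0, the marks and $y$ divide the rest of the string into at most four intervals. Delete loops of length divisible by $P$ until each interval is shorter than $s^2P$. This preserves acceptance, the loop $y$, and the residues modulo $P$ of all surviving positions. Now $|u'v'|\le4s^2P\le K^3$, so the whole string is shorter than any good length. Repeat $y$ to reach the length given by the Good Length Lemma. Q.E.D.

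**Planting Lemma.** Some witness of $g$-good length follows a $g$-background on an interval of $s^2g$ positions which avoids the marks and position 0.

**Proof.** Normalize the given witness to $x=uy^tv$, of length $n$, with $|y|=p$. Put $z=\varphi^d(x)$. Then $B_2$ accepts $z$. For each $g$-class, choose a letter which $x$ has at some position of that class inside $y^t$. These letters define a background $\beta$. Put $S=s^2g\le K^2$.

*Phases.* Consider the directed graph whose vertices are pairs (state of $B_2$, position modulo $g$) and whose edges are the transitions on letters of $\Sigma$. It has at most $S$ vertices. The computation on $z$ traverses an edge at each unmarked position.

A *phase* is a maximal interval of nonzero unmarked positions of $z$ whose edges all lie in one strong component. Position 0 and the marks leave at most three intervals, and within each of them no component is entered twice. So there are at most $3S$ phases, and at most $3S$ positions lie in none.

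A position of $z$ is *usable* if it lies in a phase of at least $n/K^5$ positions, at distance at least $S^3$ from both ends. The number of other positions is at most
$$3Sn/K^5+6S^4+3S\le3n/K^3+9K^8.$$

*Choice of a window.* Take $\lfloor n/S\rfloor$ disjoint intervals of $S$ positions in $x$, called *windows*. Discard each window which has an unusable image.

Discard also each window containing distinct positions $i,i'$ whose images differ by some $e$ with $|e|\le2S^3$. For such a pair, $m(i-i')\equiv\pm e$ would be a relation, so $m(i+i')\equiv\pm e\pmod{2n-1}$. This leaves at most $4S^3$ values for $i+i'$, and each value determines the window.

In all, at most $3n/K^3+10K^8$ windows are discarded. Since $n>K^{12}/2$, this is less than $n/K^2-1$. Fix a surviving window.

*Rewriting.* Let $i$ lie in this window, let $j$ be its image, and let $J$ be the phase containing $j$. Let $q$ be the greatest common divisor of the cycle lengths in the corresponding component. Then $g\mid q$ and $q\le S$. The vertices of the component fall into $q$ cyclic classes, which every walk visits in rotation.

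By Wielandt's theorem [18], a primitive graph with at most $S$ vertices has walks of every length at least $(S-1)^2+1$ between any two vertices. Apply it to the $q$-step walks within a cyclic class. Any two vertices of one cyclic class are then joined by a walk of length exactly $qS^2\le S^3$.

The letter $\beta(i)$ occurs in $y^t$ at some position $i_0$ in the $g$-class of $i$. It therefore occurs at every position of $y^t$ congruent to $i_0$ modulo $p$. By the Meeting Lemma, it occurs in $z$ at some $j'\in J$ with $j'\equiv j\pmod q$. The edges traversed at $j'$ and at $j$ start in the same cyclic class.

We may thus replace the computation on positions $j-qS^2,\dots,j+qS^2$ by a walk with the same length and endpoints, whose middle edge is the one traversed at $j'$. This puts the letter $\beta(i)$ in position $j$.

The intervals rewritten for different $i$ are disjoint and contain no marks, so we can rewrite them all. The result is accepted by $B_2$. Since $n\le N_0$, its unfolding is accepted by $A_2$, and it follows $\beta$ on the window. Q.E.D.

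The window contains a clean loop of length $gt$ with $t\le s^2$. Since the length $n$ is $g$-good, $\gcd(2n-1,gt)=g$. Normalize again, using this loop. We obtain a witness, of a new $g$-good length $n\le N_0$, which follows $\beta$ except in its first and last $K^3$ positions. In particular it follows $\beta$ on the interval
$$Z=\{i\mid\langle2i\rangle>3K^3\}.$$

**Sliding Lemma.** Let $w\in\Sigma^n$ follow $\beta$ on $Z$, and also at two nonzero positions $i_1,i_2\notin Z$ of one $g$-class $C$. Fix a letter, and let $\gamma(i)$ be the verdict of $A$ on $w$ with that letter written in position $i$. Then $\gamma(i_1)=\gamma(i_2)$.

**Proof.** The *interior* of an interval is what remains after removing $K^2$ positions from each end. The following holds for any automaton with at most $s$ states.

> $(*)$ Let a string follow a $g$-background on an interval, and write a given letter in an interior position $i$. There is a positive multiple $q\le K^2$ of $g$ such that writing the letter instead in any interior position congruent to $i$ modulo $q$ gives the same verdict.

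Indeed, while the background is read, the pair (state, position modulo $g$) evolves by a fixed map on at most $sg$ values. Before the interior it has entered a cycle, of length $gt_1$ with $t_1\le s$. After the written letter it enters, within $sg$ steps, a cycle of length $gt_2$ with $t_2\le s$. Take $q=gt_1t_2$.

*First, $\gamma$ is constant on the positions of $C$ interior to $Z$.* Only $3K^3+1$ positions lie outside $Z$. So the image of $Z$ contains an interval whose interior $J$ has at least $n/K^5$ positions. Fix $j_0\in J\cap mC$. Apply $(*)$ to $B$ and $\varphi^d(w)$, and use agreement at $n$. We obtain a $q$ such that $\gamma$ takes one value $\gamma_0$ at all positions whose images lie in $J$ and are congruent to $j_0$ modulo $q$.

Now let $i_0\in C$ be interior to $Z$. By $(*)$ for $A$, the function $\gamma$ is constant on a progression through $i_0$ extending across the interior of $Z$. By the Meeting Lemma, this progression contains a position with value $\gamma_0$. So $\gamma(i_0)=\gamma_0$.

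*Second, $\gamma(i_1)=\gamma_0$.* Let $j_1$ be the image of $i_1$, and consider the integers $j_1+e$ with $|e|\le2K^2$. Recall that $0<\langle2i_1\rangle\le3K^3$. If $j_1+e$ were $0$ or $n-1$, then $m\langle2i_1\rangle$ would be congruent to $\pm2e$ or $\pm(2e+1)$, giving a relation. So all these integers are positions.

Suppose $e\ne0$ and $j_1+e$ is the image of $i$. Then
$$m\bigl(\pm\langle2i\rangle\pm\langle2i_1\rangle\bigr)\equiv2e\pmod{2n-1}$$
for some choice of signs. There is no relation, so $\langle2i\rangle>4K^3$, and $i$ is interior to $Z$.

Thus $\varphi^d(w)$ follows $\beta'$ on the whole interval of positions $j_1+e$. By $(*)$ for $B$, the written letter can be moved from $j_1$ to $j_1+q'$ for some positive multiple $q'\le K^2$ of $g$. The latter is the image of a position of $C$ interior to $Z$. Hence $\gamma(i_1)=\gamma_0$, and likewise $\gamma(i_2)=\gamma_0$. Q.E.D.

**Proof of the Exchange Theorem.** Let $i,i'\notin Z$ be the positions of the marks in the last witness. Choose $i''$ in their $g$-class with $K^3\le i''<K^3+g$. Then $i''\notin Z$, and $i''$ holds the background letter.

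Put $a$ at $i$ and $b$ at $i'$. Move $a$ from $i$ to $i''$, then $b$ from $i'$ to $i$, then $a$ from $i''$ to $i'$, each time filling the vacated position with the background letter. By the Sliding Lemma the verdict never changes. But the net effect is to exchange $a$ and $b$, which contradicts the definition of a witness. Q.E.D.

**Corollary.** Suppose $A$ and $B$ agree at all lengths up to $N_0$. Each of them keeps its verdict on a string of length $n$ under the following rearrangements.

(i) If it has a loop of length $p$ within positions $1,\dots,s$, the positions beyond $s$ may be permuted within $\gcd(2n-1,p)$-classes.

(ii) If $n$ is $g$-good and $g\le s^4$, all nonzero positions may be permuted within $g$-classes.

**Proof.** It suffices to consider one exchange. In (i), the given loop is common to both strings. In (ii), take $s^2g$ consecutive positions avoiding 0 and the exchanged positions. They contain a common loop of length $gt\le K$, and $\gcd(2n-1,gt)=g$. Q.E.D.

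### 3.4. From Short Lengths to All Lengths

**Transfer Theorem.** If $A$ and $B$ agree at all lengths up to $N_0$, they agree at all lengths.

**Proof.** Suppose they disagree on a string $x$ of length $N>N_0$, and put $z=\varphi^d(x)$. Within positions $1,\dots,s$ there is a loop of $A$ in $x$, of length $p$, and a loop of $B$ in $z$, of length $q$.

*Step 1: loops which can be pumped together.* Put $g_0=\gcd(2N-1,pq)\le s^2$. Call a position *free* if both it and its image exceed $s$. At most $2s+2$ positions are not free. By Corollary (i), permuting the free positions of $x$ within $g_0$-classes, and changing $z=\varphi^d(x)$ accordingly, preserves both verdicts.

In each $g_0$-class, choose a letter which occupies at least $2s^3$ free positions. These letters define a background $\beta$. Among the first $s^5$ positions, choose an interval of $s^3$ free positions, and also an interval of $s^3$ images of free positions. Rearrange $x$ so that $x$ follows $\beta$ on the first interval and $z$ follows $\beta'$ on the second.

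These intervals contain loops of $A$ and $B$ respectively, of lengths $g_0t$ and $g_0t'$ with $t,t'\le s$. Put
$$P=pqtt'\le s^4,\qquad g=\gcd(2N-1,P).$$
Both new loop lengths divide $P$, and $g_0$ divides $g$.

Call a pair $(\hat x,\hat z)$ of strings, of common length $n\equiv N\pmod P$, *matched* if

1. $\hat x$ and $\hat z$ begin with the same $s^5$ letters as $x$ and $z$ respectively;
2. the verdict of $A$ on $\hat x$ differs from that of $B$ on $\hat z$;
3. for every $g$-class $C$, each letter occurs as often in class $C$ of $\hat x$ as in class $mC$ of $\hat z$.

The pair $(x,z)$ is matched. We do not require that $\hat z=\varphi^d(\hat x)$.

*Step 2: a shortest matched pair has length at most $K^2$.* Suppose $n>K^2=s^{12}$. In each $g$-class of $\hat x$, choose a letter which occurs there at least $2K+s^5$ times. These letters define a background $\alpha$.

Both $\gcd(2n-1,p)$ and $\gcd(2n-1,q)$ divide $g$. By Corollary (i) and condition 3, we may rearrange $\hat x$ and $\hat z$ separately, within $g$-classes and beyond their first $s^5$ positions, so that they follow $\alpha$ and $\alpha'$ on the next $2K$ positions. The pair remains matched.

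Read these positions in blocks of length $P$. In each string the blocks are identical. After $s$ blocks, the states of $A$ and $B$ therefore recur with periods of $t_1\le s$ and $t_2\le s$ blocks. Since $(s+s^2)P\le2K$, we can delete $t_1t_2$ blocks from each string without changing either verdict. Corresponding classes lose the same letters, so the result is a shorter matched pair.

*Step 3: passage to a good length.* Take a shortest matched pair. The Good Length Lemma supplies a greater length $n'\le N_0$ which is $g$-good and congruent to $N$ modulo $P$. Extend both strings to length $n'$ by repeating the loops made in Step 1. This inserts equally long stretches of $\beta$ and $\beta'$, of length divisible by $P$, so the pair remains matched.

Now $\hat x$ and $\varphi^{-d}(\hat z)$ have the same first letter and the same letter counts in every $g$-class. By Corollary (ii), $A$ gives them the same verdict. By agreement at $n'$, this is also the verdict of $B$ on $\hat z$, contradicting condition 2. Q.E.D.

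**Proof of Theorem 1.** If $m\le H$, the Pumping Lemma gives the bound $4s^{78}$. If $m>H$, the Transfer Theorem gives the bound $N_0$. The algorithm tests each length up to the bound, as in 3.1. If it finds a disagreement, it applies $\varphi^{-j}$, again by modular arithmetic. Q.E.D.

## 4. Repeated Folding of a Regular Language

**Proof of Theorem 2.** (a) Choose $d\ge1$ with $2^d\equiv1$ modulo every odd number up to $2Q$. On strings shorter than $Q$, the map $\varphi^d$ is the identity. On all other strings it fixes position 0 and preserves each $\gcd(2n-1,Q)$-class. Hence $\varphi^d(L)=L$.

(b) Let $A$ accept $L$, let $B$ accept $\varphi^d(L)$, and put $s=\max(10,|\Sigma|,\|A\|,\|B\|)$. It suffices to show that $2^d>s^{72}=H$ makes $L$ nearly commutative.

The automata agree at every length, so the Exchange Theorem applies. Put $Q=(s^2)!$. In a string of length $n\ge Q$, exchange two nonzero positions of one $\gcd(2n-1,Q)$-class. Some interval of $s^2$ positions avoids these two and position 0. It contains a loop common to both strings, of length $p\le s^2$. Since $p\mid Q$, the exchanged positions are in the same $\gcd(2n-1,p)$-class, and the verdict is unchanged. Q.E.D.

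## 5. One Learner for the Whole Hierarchy

We use two known algorithms for regular languages.

* **Gold [8]; Oncina and García [13].** A polynomial-time algorithm $G$ returns an automaton consistent with any given sample. From an automaton $D$ one can compute in polynomial time a sample $\chi(D)$ from $T(D)$, such that $G$ returns the minimal automaton of $T(D)$ on every sample from $T(D)$ containing $\chi(D)$.
* **Angluin [2].** An algorithm using membership questions and counterexamples finds the minimal automaton of a regular language. If that automaton has at most $r$ states, so does every conjecture, and the running time is bounded by a fixed polynomial in $r$ and the length of the longest counterexample.

**Algorithm for the learner.** On a sample $X$, compute $D_j=G(\varphi^j(X))$ for $j=0,1,\dots,\|D_0\|$. Output the pair $(j,D_j)$ which minimizes $j+\|D_j\|$, ties going to the smaller $j$.

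**Algorithm for the teacher.** Put $L=T_k(A)$ and $r=k+\|A\|$. For each $j<r$:

1. Run Angluin's algorithm on $\varphi^j(L)$, which need not be regular. Answer a conjecture $D$ by comparing $T_j(D)$ with $T_k(A)$ as in Theorem 1, and folding any distinguishing string $j$ times.
2. Abandon the run if a conjecture has more than $r$ states, or if the time bound for $r$-state targets is exceeded.
3. If the run succeeds with $D$, add $\varphi^{-j}(\chi(D))$ to $X_0$. Otherwise add all membership questions and counterexamples of the run, unfolded $j$ times and correctly labelled.

**Proof of Theorem 3.** By Theorem 1, the counterexamples have length polynomial in $r$ and are found in polynomial time. So both algorithms meet their time bounds.

Let $X\supseteq X_0$ be a sample from $L$, and let $j<r$. If run $j$ succeeded, $D_j$ is the minimal automaton of $\varphi^j(L)$. If it was abandoned, then $\|D_j\|>r$, because the abandoned run is also a legal run of Angluin's algorithm on $T(D_j)$. Thus every candidate with $j+\|D_j\|\le r$ describes $L$.

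Let $(j^*,D^*)$ be the least description of $L$. Then $j^*+\|D^*\|\le r$, so run $j^*$ succeeded. Also $j^*<\|D_0\|$, since either $(0,D_0)$ describes $L$ or $\|D_0\|>r$. The least description is therefore among the candidates, and the learner selects it. Q.E.D.

## 6. The Inclusion Problem

**Proof of Theorem 4.** By complementing an automaton and folding, it suffices to consider whether $T(A)\cap T_d(B)$ is nonempty.

*Upper bound.* We use the usual construction for one fold [9, 11]. Given a nondeterministic automaton, run one copy forward from an initial state on the even positions, and another backward from a final state on the odd positions. Accept if the copies end in the same state. States of $b$ bits become states of $2b+1$ bits.

Thus $\varphi^d(T(A))$ has a nondeterministic automaton whose states have $O(2^d\log s)$ bits and whose transitions can be computed as needed. Guess a string accepted by it and by $B$, letter by letter. Savitch's theorem gives both upper bounds.

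*Lower bound.* Fix a Turing machine for a complete problem which uses at most $2^e$ cells on input $w$. Here $e=|w|$ in the unary case and $e=2^{|w|}$ in the binary case. Encode its computations by tiles in the standard way [4], with one configuration in each row.

Give each tile a *row type* in $\{0,1,2,3\}$ and a *column type* in $\{\text{left},\text{inner},\text{right}\}$.

* A *legal row* has constant row type, has column types $\text{left}\,\text{inner}^*\,\text{right}$, and obeys the horizontal constraints. A row of type 0 is a dummy. A row of type 1 holds the padded initial configuration on $w$, and a row of type 3 holds an accepting configuration.
* A *legal column* has constant column type, has row types $012^*3$, and obeys the vertical constraints.

The machine accepts $w$ if and only if some rectangle has all its rows and columns legal. In that case there is one of width $W\le2^e+2$.

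Add a blank letter, and call a maximal blank-free interval a *block*. Let $A$ accept the strings which begin and end with a blank, contain a block, and have only legal columns as blocks. Let $B$ do the same for legal rows. Put $d=e+3$ and $m=2^d$. This instance is computable in polynomial time.

Suppose there is a legal rectangle of height $h$ and width $W\le 2^e+2$. Put $\mu=2h+4$ and $n=m\mu/2$, so that $m\mu\equiv1\pmod{2n-1}$. For $1\le a\le h$ and $1\le b\le W$, write the tile of row $a$ and column $b$ in position $a+\mu b$ of an otherwise blank string $x$ of length $n$. Its image is $ma+b$. Both numbers lie strictly between $0$ and $n-1$. The blocks of $x$ are the columns, and the blocks of $\varphi^d(x)$ are the rows. So $x\in T(A)\cap T_d(B)$.

Conversely, let $x$ lie in the intersection and have length $n$. Put $z=\varphi^d(x)$, and let $\mu$ be the inverse of $m$ modulo $2n-1$. Fill the plane by writing
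$$x_{\langle a+\mu b\rangle}=z_{\langle ma+b\rangle}$$
in row $a$ and column $b$. Both strings begin and end with a blank. Hence every maximal vertical run of tiles is a legal column, and every maximal horizontal run is a legal row, each read in one of the two directions.

Take a horizontal run $R$ of row type 1. Each of its tiles has a tile above it and a tile below it. The tiles above are contiguous and repeat the column types of $R$. They therefore form an entire legal row with the same direction as $R$, and so do the tiles below. One of these two rows has type 0. Reflecting the plane if necessary, let it be the lower one. Then every column through $R$ is read upward.

The same argument continues upward, one row at a time, until it reaches a row of type 3. This yields a legal rectangle, so the machine accepts $w$. Q.E.D.
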